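\documentclass{article}
\usepackage[left=1.4in,right=1.4in,top=1.3in,bottom=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\eps}{\varepsilon}

\title{Fault Tolerant ML via Frank--Wolfe:\\ A Short Analysis of Synchronous Robust $\mu^2$-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the convergence theorem of Dahan and Levy (2024) for Byzantine-robust training with double momentum. We view the server's update as a Frank--Wolfe step whose target is chosen by projection. The smoothness inequality and the optimality condition of the projection then give a recursion that telescopes. This replaces the online-to-batch conversion, the gradient-norm estimate and the self-bounding argument of the original proof. The resulting theorem is also stronger: it places no upper limit on the learning rate, and the term involving the gradient at the optimum decays as $1/T^2$ rather than $1/T$. We also give a short proof of the guarantee for their meta-aggregator, with half the original constant.
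\end{abstract}

\section{Introduction}
Training a model on many machines exposes it to the failures of each of them. The Byzantine model describes the worst case, in which an unknown minority of the workers may collude and send arbitrary messages. The usual defense has two parts. The server combines the messages by a robust aggregation rule, and the honest workers average over their past samples, which leaves an attacker less noise to hide in \citep{karimireddy2021,allouah2023}.

\citet{dahan2024} implemented the second part with the double-momentum method $\mu^2$-SGD. Their main result (Theorem 4.2 there) concerns an $L$-smooth convex objective on a domain of diameter $D$. After $T$ rounds with $m$ workers and learning rate $\eta=1/(4LT)$, the expected excess loss is
\begin{equation}\label{eq:DL}
O\left(\frac{G^*D+LD^2}{T}+\frac{D\ts}{\sqrt T}\sqrt{c_\delta+\frac1m}+\sqrt{c_\delta}\,D\xi\right).
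\end{equation}
Here $G^*$ is the norm of the gradient at the optimum, $\ts$ measures the noise, $\xi$ the heterogeneity, and $c_\delta$ the quality of the aggregator. For smaller $\eta$, their proof gives the same bound with an extra term $D^2/(\eta T^2)$.

The method keeps iterates $w_t$ and queries gradients at their weighted averages $x_t$. The original proof starts from the Anytime theorem of \citet{cutkosky2019a}, which pairs $\nabla f(x_t)$ with $w_t$. The projection step, however, controls the pairing with $w_{t+1}$, and most of the work goes into the difference. It is handled by Young's inequality, the estimate $\|\nabla f(x)-\nabla f(x^*)\|^2\le 2L(f(x)-f(x^*))$, and a summation by parts for $\nabla f(x^*)$. The excess losses of all rounds then appear on the right-hand side, and a further lemma absorbs them. That last step is where $\eta\le 1/(4LT)$ is needed.

In this work we start from the Frank--Wolfe descent inequality, which pairs $\nabla f(x_t)$ with $w_{t+1}$ directly. There is then no difference to estimate. Our contributions:
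\begin{itemize}
\item \textbf{A Direct Convergence Proof.} We prove Eq.~\eqref{eq:DL} for the same algorithm and under the same assumptions, without the Anytime theorem or any of the four steps that follow it. The optimization argument adds two inequalities and sums over $t$ (Appendix~\ref{app:main}). All estimates on the gradient error are proved here too.
\item \textbf{Stronger Guarantees.} Our bound holds for every $\eta>0$, has explicit constants, and replaces $G^*D/T$ by $G^*D/T^2$. Separately, one application of Cauchy--Schwarz gives the guarantee for the Centered Trimmed Meta Aggregator (CTMA) of \citet{dahan2024}, with constant $8$ in place of $16$.
\end{itemize}

\paragraph{Related Work.}
The $\mu^2$-SGD method \citep{dahan2025} combines Anytime averaging \citep{cutkosky2019a} with the corrected momentum of \citet{cutkosky2019b}. Its single-machine guarantee assumes $\eta\le1/(8LT)$ and that the domain contains an unconstrained minimizer. \citet{dahan2024b} extend the robust method to asynchronous training. Our Theorem~\ref{thm:noise} and Lemma~\ref{lem:error} are condensed forms of the variance estimates in \citet{dahan2024,dahan2025}, and the martingale idea behind them is theirs. What we replace is the passage from gradient error to excess loss.

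The descent inequality with step $2/(t+2)$ is the standard tool for the Frank--Wolfe method \citep{frank1956,jaggi2013}. The closest analyses to ours are those of \citet{zhang2020} and \citet{xie2020}, who combine Frank--Wolfe steps with corrected momentum, using linear minimization and no faulty workers. Pairing the gradient at a running average with the next mirror descent iterate appears in the treatment of Heavy Ball, with exact gradients, by \citet{wang2018} and \citet{wang2021}. Potentials that add a weighted excess loss to a squared distance are familiar from accelerated methods, as in \citet{lan2012}. Finally, \citet{gaucher2026} develop the view of a robust aggregate as an inexact gradient, which we also take. Our observation is that the Frank--Wolfe argument applies to robust $\mu^2$-SGD as it stands.

\section{Setting}
A server communicates in synchronous rounds with $m$ workers. An unknown set $\G\subseteq[m]$ of $n\ge(1-\delta)m$ of them is honest, where $0\le\delta<1/2$. Honest worker $i$ draws samples from a distribution $\mathcal D^{(i)}$. The goal is to minimize
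\[
f(x):=\frac1n\sum_{i\in\G}f_i(x),\qquad f_i(x):=\E_{z\sim\mathcal D^{(i)}}f_i(x;z),
\]
over a compact convex set $\K\subseteq\R^d$. Stochastic gradients are unbiased, so the noise $N_i(x;z):=\nabla f_i(x;z)-\nabla f_i(x)$ has mean zero.

Let $\F_t$ be the entire history up to the end of round $t$. The honest samples $z_t^{(i)}$ of round $t$ are independent of each other and of $\F_{t-1}$. The Byzantine messages of round $t$ may depend on both $\F_{t-1}$ and these samples.

\paragraph{Notation.}
The norm is Euclidean and $\Pi_\K$ is the projection onto $\K$. We fix a minimizer $x^*$ of $f$ over $\K$ and put $G^*:=\|\nabla f(x^*)\|$.

\paragraph{Assumptions.}
The function $f$ is convex, and for all $x,y\in\K$ and $i\in\G$:
\begin{align}
&\textbf{Bounded Diameter:} && \|x-y\|\le D, \label{eq:diam}\\
&\textbf{Smoothness:} && \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|, \label{eq:smooth}\\
&\textbf{Bounded Variance:} && \E\|N_i(x;z)\|^2\le\sigma^2, \label{eq:var}\\
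&\textbf{Smoothness Variance:} && \E\|N_i(x;z)-N_i(y;z)\|^2\le\sigma_L^2\|x-y\|^2, \label{eq:varL}\\
&\textbf{Heterogeneity:} && \tfrac1n\textstyle\sum_{j\in\G}\|\nabla f_j(x)-\nabla f(x)\|^2\le\xi^2. \label{eq:het}
\end{align}
All of these hold in the setting of \citet{dahan2024}, who further require each $f_i(\cdot;z)$ to be $L$-smooth. Like them, we write $\ts^2:=2\sigma^2+8D^2\sigma_L^2$.

We use two textbook facts. The first follows by integrating Eq.~\eqref{eq:smooth} along a segment, and the second is the optimality condition of the projection. For $x,y\in\K$ and $u\in\R^d$,
\begin{gather}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2, \label{eq:descent}\\
\langle u-\Pi_\K(u),\,y-\Pi_\K(u)\rangle\le0. \label{eq:proj}
\end{gather}

\section{Robust Aggregation and Meta-Aggregation}
For $v_1,\dots,v_m\in\R^d$, let $\bar v:=\frac1n\sum_{i\in\G}v_i$ denote the honest mean. Expanding the square shows that, for every $u\in\R^d$,
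\begin{equation}\label{eq:mean}
\frac1n\sum_{i\in\G}\|v_i-u\|^2=\frac1n\sum_{i\in\G}\|v_i-\bar v\|^2+\|\bar v-u\|^2.
\end{equation}
We use the notion of robustness of \citet{dahan2024}, who adapted it from \citet{karimireddy2021}. They phrase it with arbitrary upper bounds $\rho_i^2$ on $\E\|v_i-\bar v\|^2$. Taking the exact values gives the following equivalent form.

\begin{definition}\label{def:robust}
A possibly randomized rule $\A$ is \textbf{$(c_\delta,\delta)$-robust} if
\[
\E\|\A(v_1,\dots,v_m)-\bar v\|^2\le\frac{c_\delta}{n}\sum_{i\in\G}\E\|v_i-\bar v\|^2
\]
for every $\G\subseteq[m]$ of size $n\ge(1-\delta)m$ and all random vectors $v_1,\dots,v_m$ such that $\{v_i\}_{i\in\G}$ are independent and the sum on the right is finite.
\end{definition}

\subsection{Centered Trimming (CTMA)}
CTMA first computes an anchor $v_0:=\A(v_1,\dots,v_m)$. It then selects the index set $S$ of the $s:=\lceil(1-\delta)m\rceil$ inputs closest to $v_0$, and returns their mean $\hat v$. The next lemma sharpens Lemma 3.1 of \citet{dahan2024}; the convergence theorem does not depend on it. Related Cauchy--Schwarz comparisons of a trimmed sum with the honest sum appear in \citet{allouah2023} and \citet{gaucher2024}.

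\begin{lemma}\label{lem:ctma}
If $\A$ is $(c_\delta,\delta)$-robust, then CTMA is $(8\delta(1+c_\delta),\delta)$-robust.
\end{lemma}
\begin{proof}
The weights $a_i:=\mathbf 1_S(i)/s-\mathbf 1_\G(i)/n$ sum to zero, so $\hat v-\bar v=\sum_i a_i(v_i-v_0)$. Since $|S\cap\G|\ge s+n-m$ and $n\ge s\ge(1-\delta)m\ge m/2$,
\[
\sum_i a_i^2=\frac{s+n-2|S\cap\G|}{sn}\le\frac{2\delta m}{sn}\le\frac{4\delta}{n}.
\]
The set $S$ indexes the $s\le n$ smallest distances to $v_0$, so the sum of $\|v_i-v_0\|^2$ over $S$ is at most the sum over $\G$. By Cauchy--Schwarz,
\[
\|\hat v-\bar v\|^2\le\frac{4\delta}{n}\sum_{i\in S\cup\G}\|v_i-v_0\|^2\le\frac{8\delta}{n}\sum_{i\in\G}\|v_i-v_0\|^2.
\]
Apply Eq.~\eqref{eq:mean} with $u=v_0$, take expectations, and bound $\E\|v_0-\bar v\|^2$ by Definition~\ref{def:robust}.
\end{proof}

\section{Synchronous Robust Training}
We first recall the method, then bound its gradient error, and finally state the convergence theorem.

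\subsection{Robust $\mu^2$-SGD}
Algorithm~\ref{alg} is the method of \citet{dahan2024} with the parameters of their theorem, namely importance weights $\alpha_t=t$ and momentum weights $\beta_t=1/t$. Its query point is the weighted average $x_t=\frac{2}{t(t+1)}\sum_{k=1}^t k\,w_k\in\K$. Written recursively, this average is a Frank--Wolfe step from $x_t$ towards $w_{t+1}$.

\begin{algorithm}[ht]
\caption{Synchronous Robust $\mu^2$-SGD \citep{dahan2024}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\eta>0$, $x_1\in\K$, horizon $T$, a $(c_\delta,\delta)$-robust rule $\A$.
\State \textbf{Initialize:} $w_1=x_0=x_1$, and $d_0^{(i)}=0$ for all $i$.
\For{$t=1,\dots,T$}
\State Each honest worker $i$ draws $z_t^{(i)}\sim\mathcal D^{(i)}$ and sends
\[
d_t^{(i)}=\nabla f_i(x_t;z_t^{(i)})+\Big(1-\frac1t\Big)\Big(d_{t-1}^{(i)}-\nabla f_i(x_{t-1};z_t^{(i)})\Big).
\]
\State The server computes $\hat d_t=\A(d_t^{(1)},\dots,d_t^{(m)})$ and sets
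\[
w_{t+1}=\Pi_\K(w_t-\eta t\,\hat d_t),\qquad x_{t+1}=x_t+\frac{2}{t+2}(w_{t+1}-x_t).
\]
\EndFor
\State \textbf{Output:} $x_T$
\end{algorithmic}
\end{algorithm}

\subsection{Error and Convergence Guarantees}
Whatever the Byzantine workers send, and whatever $\eta$ is, the query point moves by at most $2D/(t+2)$ in round $t$. This is enough for the honest errors $\eps_t^{(i)}:=d_t^{(i)}-\nabla f_i(x_t)$ to decay, as we prove in Appendix~\ref{app:noise}.

\begin{theorem}\label{thm:noise}
For every $t\in[T]$ and every nonempty $I\subseteq\G$,
\[
\E\Big\|\frac1{|I|}\sum_{i\in I}\eps_t^{(i)}\Big\|^2\le\frac{\ts^2}{t|I|}.
\]
\end{theorem}

Robustness carries this bound over to the server's error $\eps_t:=\hat d_t-\nabla f(x_t)$.

\begin{lemma}\label{lem:error}
For every $t\in[T]$,
\[
\E\|\eps_t\|\le\frac{2\ts}{\sqrt t}\sqrt{c_\delta+\frac1m}+\sqrt{2c_\delta}\,\xi.
\]
\end{lemma}
\begin{proof}
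Let $\bar d_t$ be the mean of the honest messages. These messages are independent given $\F_{t-1}$, so Definition~\ref{def:robust} applies conditionally. Taking expectations and using Eq.~\eqref{eq:mean} with $u=\nabla f(x_t)$,
\[
\E\|\hat d_t-\bar d_t\|^2\le\frac{c_\delta}{n}\sum_{i\in\G}\E\|d_t^{(i)}-\nabla f(x_t)\|^2\le2c_\delta\Big(\frac{\ts^2}{t}+\xi^2\Big).
\]
The last step writes $d_t^{(i)}-\nabla f(x_t)=\eps_t^{(i)}+(\nabla f_i(x_t)-\nabla f(x_t))$ and uses Theorem~\ref{thm:noise} with $I=\{i\}$ and Eq.~\eqref{eq:het}. With $I=\G$ and $n\ge m/2$, the same theorem gives $\E\|\bar d_t-\nabla f(x_t)\|^2\le2\ts^2/(tm)$. By the triangle and Jensen inequalities,
\[
\E\|\eps_t\|\le\Big(\sqrt{2c_\delta}+\sqrt{2/m}\Big)\frac{\ts}{\sqrt t}+\sqrt{2c_\delta}\,\xi,
\]
and $\sqrt{2c_\delta}+\sqrt{2/m}\le2\sqrt{c_\delta+1/m}$.
\end{proof}

We can now state the main theorem, which is proved in Appendix~\ref{app:main}.

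\begin{theorem}[Robust $\mu^2$-SGD at any learning rate]\label{thm:main}
Let $f$ be convex, assume Eqs.~\eqref{eq:diam}--\eqref{eq:het}, and put $\Delta_t:=f(x_t)-f(x^*)$. For every $\eta>0$ and $T\ge1$, Algorithm~\ref{alg} satisfies
\[
\E\Delta_T\le\frac{2G^*D}{T^2}+\frac{2D^2}{\eta T^2}+\frac{2LD^2}{T}+\frac{8D\ts}{\sqrt T}\sqrt{c_\delta+\frac1m}+3\sqrt{c_\delta}\,D\xi.
\]
In particular, Eq.~\eqref{eq:DL} holds for $\eta=1/(4LT)$ and for every larger $\eta$.
\end{theorem}

\begin{remark}[Small learning rates]
\citet{dahan2024} state their theorem for $\eta\le1/(4LT)$. Their proof establishes Eq.~\eqref{eq:DL} plus $O(D^2/(\eta T^2))$, and then optimizes $\eta$. Theorem~\ref{thm:main} implies that bound on their whole range. The extra term cannot be dropped for arbitrarily small $\eta$. Indeed, take a single honest worker with exact gradients, $\A$ the identity, $f(x)=x^2/2$ on $[0,1]$, $x_1=1$ and $\eta=T^{-3}$. Then $w_t\ge1-\eta T^2/2\ge1/2$ for all $t\le T$, so $\Delta_T\ge1/8$ for every $T$.
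\end{remark}

\begin{remark}[Large learning rates]
Any fixed $\eta>0$ contributes only $O(T^{-2})$ to the bound, so the leading terms are attained without knowing $L$ or $T$. One may even choose $w_{t+1}$ to minimize $\langle\hat d_t,w\rangle$ over $w\in\K$, as in stochastic Frank--Wolfe. Then $\langle\hat d_t,w_{t+1}-x^*\rangle\le0$, and the theorem and its proof hold with $1/\eta$ replaced by $0$.
\end{remark}

\begin{remark}[Dependence on $G^*$]
The order $G^*D/T^2$ is tight for this algorithm, because $w_1$ has weight $2/(T(T+1))$ in $x_T$. For $f(x)=G^*x$ on $[0,D]$ and $x_1=D$, every run has $\Delta_T\ge2G^*D/(T(T+1))$.
\end{remark}

\section*{Conclusions and Future Work}
On a bounded domain, robust $\mu^2$-SGD can be analyzed as a Frank--Wolfe method with inexact gradients. The averaging step alone keeps both the curvature term and the momentum error small, which explains why the learning rate needs no upper limit. Two questions are left open here: \textbf{(i)} whether the argument also simplifies the asynchronous analysis of \citet{dahan2024b}; \textbf{(ii)} whether a comparably short proof can replace the diameter by the initial distance to the optimum.

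\appendix
\section{Robust $\mu^2$-SGD Analysis}

\subsection{Proof of Thm.~\ref{thm:noise}}\label{app:noise}
\begin{proof}
Let $M_t^{(i)}:=t\eps_t^{(i)}-(t-1)\eps_{t-1}^{(i)}$. The worker's update gives
\[
M_t^{(i)}=N_i(x_t;z_t^{(i)})+(t-1)\Big(N_i(x_t;z_t^{(i)})-N_i(x_{t-1};z_t^{(i)})\Big).
\]
The points $x_t$ and $x_{t-1}$ are determined by $\F_{t-1}$, and $(t-1)\|x_t-x_{t-1}\|\le2D$. Hence Eqs.~\eqref{eq:var} and~\eqref{eq:varL} give $\E\|M_t^{(i)}\|^2\le2\sigma^2+8D^2\sigma_L^2=\ts^2$. Given $\F_{t-1}$, the vectors $\{M_t^{(i)}\}_{i\in\G}$ are independent with mean zero, while those of earlier rounds are fixed. So all the $M_t^{(i)}$ are pairwise orthogonal in $L^2$, and
\[
\E\Big\|t\sum_{i\in I}\eps_t^{(i)}\Big\|^2=\E\Big\|\sum_{i\in I}\sum_{k=1}^tM_k^{(i)}\Big\|^2\le t|I|\,\ts^2. \qedhere
\]
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix $t$ and put $\gamma:=2/(t+2)$, so that $x_{t+1}-x_t=\gamma(w_{t+1}-x_t)$. Convexity gives $\langle\nabla f(x_t),x^*-x_t\rangle\le-\Delta_t$, so by Eq.~\eqref{eq:descent},
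\begin{equation}\label{eq:one}
\Delta_{t+1}\le(1-\gamma)\Delta_t+\gamma\langle\nabla f(x_t),w_{t+1}-x^*\rangle+\tfrac12\gamma^2LD^2.
\end{equation}
Let $r_t:=\|w_t-x^*\|^2$. Eq.~\eqref{eq:proj} with $u=w_t-\eta t\,\hat d_t$ and $y=x^*$ gives
\[
\eta t\,\langle\hat d_t,w_{t+1}-x^*\rangle\le\langle w_t-w_{t+1},w_{t+1}-x^*\rangle=\tfrac12\big(r_t-r_{t+1}-\|w_t-w_{t+1}\|^2\big).
\]
Dropping the last term and recalling that $\nabla f(x_t)=\hat d_t-\eps_t$, we get
\begin{equation}\label{eq:two}
\langle\nabla f(x_t),w_{t+1}-x^*\rangle\le\frac{r_t-r_{t+1}}{2\eta t}+D\|\eps_t\|.
\end{equation}
Substitute Eq.~\eqref{eq:two} into Eq.~\eqref{eq:one} and multiply by $(t+1)(t+2)$:
\[
(t+1)(t+2)\Delta_{t+1}\le t(t+1)\Delta_t+\Big(1+\frac1t\Big)\frac{r_t-r_{t+1}}{\eta}+2(t+1)D\|\eps_t\|+2LD^2.
\]
Since $1+1/t$ is decreasing, the potential $\Phi_t:=t(t+1)\Delta_t+(1+1/t)\,r_t/\eta$ satisfies
\[
\Phi_{t+1}\le\Phi_t+2TD\|\eps_t\|+2LD^2\qquad\text{for }t<T.
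\]
Also $\Phi_T\ge T^2\Delta_T$, and Eq.~\eqref{eq:descent} with $(x,y)=(x^*,x_1)$ gives $\Phi_1\le2G^*D+LD^2+2D^2/\eta$. Summing over $t<T$, we find that on every run of the algorithm,
\[
\Delta_T\le\frac{2G^*D}{T^2}+\frac{2D^2}{\eta T^2}+\frac{2LD^2}{T}+\frac{2D}{T}\sum_{t=1}^{T-1}\|\eps_t\|.
\]
The stated bound follows by taking expectations and using Lemma~\ref{lem:error}, together with $\sum_{t<T}t^{-1/2}\le2\sqrt T$ and $2\sqrt2\le3$. If $\eta\ge1/(4LT)$, its second term is at most $8LD^2/T$, which gives Eq.~\eqref{eq:DL}.
\end{proof}

\end{document}
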